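# A Watermark That Survives Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can evade a language model watermark by asking for the answer in a code and decoding it afterwards. We show that a watermark can survive this attack. Its key colors the running negative log-likelihood of the output, which re-encoding does not change. One distortion-free sampler handles every code that rewrites the text losslessly, one word (or other fixed unit) at a time. The code may be secret, have unbounded length, and include a one-time pad. We bound the strength of the watermark by a quantity called remainder entropy, and show that a small constant loss per word is tolerated. We also determine exactly which models can be protected: all except those in which, of any two prefix probabilities, one is an integer multiple of the other. The scheme looks ahead during sampling and uses the model during detection, and we prove that both are necessary.

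## 1. Introduction

Kirchenbauer et al. (2023) watermark a language model by favoring a keyed list of "green" tokens. The attacks they rank as most dangerous are *generative*. The user tells the model to follow each word with an emoji, or to exchange two letters, and then undoes the change. The watermark is applied to a string that nobody publishes. Their proposed defense is to train the model to refuse.

Later watermarks withstand many deletions and substitutions, but their guarantees require the published text to resemble the sampled text. If the prompt contains a one-time pad, the two are independent. Is a model that obeys such prompts impossible to watermark?

It is not. A reversible code changes how each response is spelled, but not how probable it is. From this we build a watermark with the following properties:

- It survives every lossless unit-by-unit code, even one designed by a computationally unbounded attacker who knows the model.
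- Neither the sampler nor the detector is told the code, and the bounds do not depend on it.
- Averaged over the key, the output distribution is unchanged.
- The false positive rate is exponentially small in the length of the text, whoever wrote it.
- It tolerates a constant rate of error in how the model follows the code.

These are possibility results. The constants are far from practical, and we report no experiments.

### 1.1 Notation & generative attacks

A model is a distribution on infinite sequences over a finite vocabulary $\mathcal V$, and we use the same letter for the probability of a prefix. We assume that no infinite sequence has positive probability. A response that ends can be extended by coin flips that are never shown.

The published text is cut from left to right into *units* $x_1,x_2,\dots$, such as tokens, words or sentences, by a rule that the detector knows. Let $P$ be the model's law for the plain answer, and let $p_t=P(\cdot\mid x_{<t})$. The detector sees $x_1,\dots,x_T$.

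A **generative attack** consists of a prompt and a decoder. The prompt gives the model some law $Q$ on token sequences $y$. The decoder has $Q$-almost surely finite stopping times $0=\tau_0\le\tau_1\le\cdots$, and computes $x_t$ from $y_{\le\tau_t}$. The tokens after $\tau_{t-1}$ and up to $\tau_t$ form the *codeword* $w_t$. Given $y_{\le\tau_{t-1}}$, let $q_t$ be the law of $w_t$ and $\bar q_t$ the law of $x_t$.

The attack is **lossless** if at every step $\bar q_t=p_t$ and distinct possible codewords decode to distinct units. When the model obeys perfectly, this covers a fixed emoji, emojis dictated by a secret rule, letter swaps, Morse code, word-by-word base64, and any of these followed by a one-time pad.

The attack may be random, but it is independent of the key. A **sampler** is any randomized procedure that holds the key and can query the next-token distributions of $Q$. It does not read the prompt.

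### 1.2 A caveat: Text that can be spelled with coin flips

Suppose every next-token probability is a power of $1/2$. A Huffman code then turns the text into fair bits, and the attacker can add a pad. The sampler sees fair bits whatever the pad is, so the decoded text is independent of the key. This happens however large the entropy is. Section 6 shows that the only obstacle is this one, with dice allowed in place of coins.

## 2. A warm-up: Coloring ranks

Consider first an attack that replaces each token $x_t$ by $\pi_t(x_t)$, where $\pi_t$ is a secret permutation that may depend on the past. This shuffles the logits without changing their values.

> **Algorithm 1: Generation with Green Ranks**
>
> For $t=1,2,\dots$:
> 1. Sort the tokens by their probability under $Q$.
> 2. Use the key to draw a fresh uniform set of $\gamma|\mathcal V|$ green ranks.
> 3. Raise by $\delta$ the logits of the tokens holding those ranks, and sample.

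**Detection.** The detector ranks $x_t$ under $p_t$ and counts green ranks. If the positive entries of each $p_t$ are distinct, then $x_t$ has the same rank as $y_t$. The published text and its colors therefore have the same law as under the soft watermark with independent lists and no attack. The bound on the expected green count in Theorem 4.2 of Kirchenbauer et al. holds unchanged, even under a one-time pad.

**Where ranks fail.** Once a unit is spelled with several tokens, its rank never appears in a next-token distribution. The sampler cannot even tell where a codeword ends.

## 3. A watermark on the information clock

Define the **clock** of a prefix $y$ to be $C(y)=-\ln Q(y)$, and put
$$C_t=C(y_{\le\tau_t}),\qquad \hat C_t=-\ln P(x_{\le t}).$$
Under a lossless attack, $C_t=\hat C_t$. So the readings that the detector can compute are among those that the sampler passes through, although the sampler does not know which they are. We color the clock's axis and favor green at every reading.

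**The key.** Fix $\sigma\in(0,1]$ and a positive multiple $\Lambda$ of $\sigma$. All of the following choices are independent.

1. Divide $[0,\infty)$ into slots of length $\sigma/4$, and put a uniformly random *wall* in each.
2. Divide it again into slots of length $2\Lambda$, and put a uniformly random wall in each. Call these $b_1<b_2<\cdots$, and set $b_0=0$. The interval $[b_{j-1},b_j)$ is *frame* $j$.
3. Walls of both kinds cut the axis into half-open *cells*. Give each cell $c$ a uniform color $\kappa_c\in\{+1,-1\}$, where $+1$ is green.

A cell has length at most $\sigma/2$. A frame lies within two long slots, so its number of cells is at most
$$m=16\Lambda/\sigma+1.$$
A string *visits* a cell if the clock of one of its prefixes lies in that cell.

> **Algorithm 2: Generation with a Green Clock**
>
> Start with $y$ empty. For $j=1,2,\dots$:
> 1. Draw two independent extensions of $y$ from $Q$, stopping each as soon as its clock is at least $b_j$. These are the *drafts*.
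> 2. Score each draft by summing $\kappa_c$ over the cells of frame $j$ that it visits.
> 3. Replace $y$ by the draft with the higher score, breaking ties with a fair coin.

### 3.1 Detecting the clock watermark

Let $W$ be the set of cells containing $\hat C_1,\dots,\hat C_T$. The detector computes
$$S=\sum_{c\in W}\kappa_c.$$
For text written independently of the key, $S$ is conditionally a sum of at most $T$ independent signs. Hoeffding's inequality gives
$$\mathbb P[S\ge z\sqrt T]\le e^{-z^2/2}.\tag{1}$$

## 4. Analysis of the clock watermark

A cell visited by both drafts has no effect on the choice between them. The attacker would therefore like every draft to visit every cell that the detector might inspect.

Arithmetic limits this. If every path passes through readings $u$ and $u'>u$, then each prefix of probability $e^{-u}$ splits into prefixes of probability $e^{-u'}$. This forces $e^{u'-u}$ to be an integer. Otherwise some probability is left over, and the next definition measures how much.

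**Definition 4.1.** For $d\ge0$, let
$$\rho_\sigma(d)=\max\{0,\;1-\lfloor e^{d+\sigma}\rfloor e^{\sigma-d}\}.$$
For a distribution $p$, write $\ell(a)=-\ln p(a)$. The *remainder entropy* of $p$ is
$$J_{\sigma,\Lambda}(p)=\sum_{a,b:\ \ell(a),\,\ell(b)\in[\sigma,\Lambda]}p(a)\,p(b)\,\rho_\sigma\big(|\ell(a)-\ell(b)|\big).$$

When $p(a)\ge p(b)$, the last factor tends to $(p(a)\bmod p(b))/p(a)$ as $\sigma\to0$. Remainder entropy plays the role that spike entropy plays for the soft watermark.

**Theorem 4.2.** *Run Algorithm 2 under any lossless attack. Then*
$$\mathbb E S\ge\frac1{4\sqrt{2m}}\ \mathbb E\sum_{t\le T}J_{\sigma,\Lambda}(p_t).$$
*Moreover, let $0<J^\star\le1$ and $s=J^\star/(32\sqrt{2m})$. Then*
$$\mathbb P\Big[\sum_{t\le T}J_{\sigma,\Lambda}(p_t)\ge J^\star T\ \text{ and }\ S<sT\Big]\le\frac2{s^2T}.$$

**Remark.** For $p=(\frac14,\frac14,\frac16,\frac16,\frac16)$ we have $J_{0.1,2}(p)=\frac12(1-\frac23e^{0.1})\approx0.13$. Section 6 gives a lossless attack on this source that defeats every token-by-token sampler.

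### 4.1 Sensitivity of the test

Flag a text when $S\ge sT$. By (1), the false positive rate is at most $e^{-s^2T/2}$. If the average remainder entropy is at least $J^\star$, the false negative rate is at most $2/(s^2T)$. Evidence thus grows linearly in $T$, as it does without an attack, and longer codewords do not weaken the bound. The constant is poor: in the example above, $1/s^2\approx4\times10^7$.

### 4.2 Effect on text quality

**Proposition 4.3.** *Averaged over the key, the output of Algorithm 2 has law $Q$.*

This holds for every prompt. It concerns one response per key, which is the distortion-free property of Kuditipudi et al. (2023).

## 5. Lossy attacks

A real model follows a code imperfectly, and may have several ways to spell one unit. Given $y_{\le\tau_{t-1}}$, let $H_t$ be the conditional entropy of $w_t$ given $x_t$, and let $K_t=\mathrm{KL}(\bar q_t\,\|\,p_t)$. The **loss** of the attack is
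$$\varepsilon=\frac1T\sum_{t\le T}\mathbb E[H_t+K_t].$$

Loss also accounts for a detector that does not know what the user asked. Suppose $P$ is a mixture over requests, and the true request has weight $e^{-K}$. By the chain rule, an attack that is lossless for that request has $\varepsilon\le K/T$.

With loss, the two clocks drift apart, so the detector searches for the drift. Take $s$ as in Theorem 4.2. Put $\xi=s\sigma/100$, and choose $\beta\in(0,1]$ with $\beta\ln(3e/\beta)\le s^2/16$. For each integer sequence with $k_0=0$ and $\sum_t|k_t-k_{t-1}|\le\beta T$, compute the score of Section 3.1 from the corrected readings
$$u_t=\max_{0\le i\le t}(\hat C_i+\xi k_i).$$
Flag the text if some score is at least $sT/2$. The best score can be found in polynomial time by dynamic programming over $t$, $k_t$, the budget spent, and the current cell.

**Theorem 5.1.** *This detector has false positive rate at most $e^{-s^2T/16}$. Under any attack with loss $\varepsilon$,*
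$$\mathbb P\Big[\sum_{t\le T}J_{3\sigma,\Lambda-\sigma}(p_t)\ge2J^\star T\ \text{ and the text is not flagged}\Big]\le\frac3{s^2T}+\frac{4\sqrt\varepsilon}{\beta\xi}.$$

The constant $\beta\xi$ depends on neither $T$ nor the code. To remove the watermark from such text, an attacker must add noise or distortion at a constant rate per unit.

## 6. Attacks that no watermark survives

In this section the attacker's units are tokens.

**Definition 6.1.** A model is *divisible* if, for any two prefixes of positive probability, the larger probability is an integer multiple of the smaller.

For i.i.d. tokens, the ratios of prefix probabilities form a multiplicative group, which is cyclic if it avoids $(1,2)$. Such a model is therefore divisible exactly when all its positive token probabilities are powers of $1/b$ for one integer $b$.

Call a model *irreducible finite-state* if its next-token distribution depends on one of finitely many states, each token updates the state deterministically, and every state can be reached from every other.

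**Theorem 6.2.** *Let $P$ be any model.*

*(a) If $P$ is divisible, there is a lossless attack under which, for every sampler, the published text has law $P$ and is independent of the key.*

*(b) If $P$ is not divisible, there are $\sigma,\Lambda,c_0>0$ and $T_0$ such that Algorithm 2 gives $\mathbb ES\ge c_0$ under every lossless attack, for all $T\ge T_0$. For text independent of the key, $\mathbb ES=0$.*

*(c) If $P$ is irreducible finite-state and not divisible, then Algorithm 2 with suitable parameters has a detector with false positive rate $e^{-\Omega(T)}$ and false negative rate $o(1)$, uniformly over lossless attacks.*

The soft watermark needs neither lookahead nor a model at detection time. Ours needs both, and it tolerates only limited loss. None of these three restrictions can be removed.

**Theorem 6.3.**

*(a) Let $P$ have i.i.d. tokens with law $(\frac14,\frac14,\frac16,\frac16,\frac16)$. There is a lossless attack that makes the published text independent of the key, for every sampler that queries $Q$ only at the prefix it has already emitted.*

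*(b) Fix a model $P_0$, a sampler, and a detector that uses only the text and the key and flags each fixed text with probability at most $\alpha$. There is a model obtained from $P_0$ by relabeling the tokens at each position, and a lossless attack on it, for which the detection probability is at most $\alpha$.*

*(c) For every $P$ there is an attack with loss at most $2\ln2$ under which, for every sampler, the published text has law $P$ and is independent of the key.*

Relabeling preserves every notion of entropy, so by (b) no entropy assumption can rescue a model-free detector. Theorems 5.1 and 6.3(c) show that, at a fixed positive rate of remainder entropy, the loss needed to defeat all watermarks is $\Theta(1)$ per token.

The attacks in Theorems 6.2(a) and 6.3(c) use exact knowledge of $P$. The attacker of Kirchenbauer et al. lacks this knowledge, while our positive results allow it.

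## 7. Related Work

**Generative attacks.** The emoji attack is due to Goodside (2023). Kirchenbauer et al. (2023, Section 7) describe the general class. Piet et al. (2023) observe that the emoji attack defeats text-dependent randomness, and leave prompt modification out of their benchmark. The removal results of Christ, Gunn and Zamir (2023) and Zhang et al. (2023) use repeated queries or rewriting oracles, which are outside our setting.

**Robust watermarks.** Robustness to edits is proved by Zhao et al. (2023) and Kuditipudi et al. (2023). It is combined with undetectability by Christ and Gunn (2024), Golowich and Moitra (2024), Christ et al. (2025), and Mazor, Morgan and Pass (2026). Li (2026) obtains invariance to retokenization. Such guarantees can cover deleted fillers, but they say nothing when the published and sampled strings are unrelated. We know of no earlier guarantee against encryption by prompting. Conversely, those schemes handle edits far better than ours, and do so without the model.

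**Ideas used here.** The colors and the counting test come from Kirchenbauer et al. Selecting among drafts by a keyed score appears in Giboulot and Furon (2024) and Bahri and Wieting (2024), and two-way matches appear in Dathathri et al. (2024). The search over drifts is modeled on the key alignment of Kuditipudi et al. Ranks carry hidden information in Norelli and Bronstein (2025). The information function is a classical source of coding invariants in ergodic theory (Parry, 1979). Theorem 6.3(c) applies the sampler of Knuth and Yao (1976) in the manner of homophonic substitution (Jendal, Kuhn and Massey, 1989). To our knowledge, the clock-indexed key, the remainder bound and the divisibility criterion are new.

## 8. Conclusion

Making a model's output unreadable does not suffice to remove every watermark. Unless the model is divisible, some signal passes through every lossless code, and remainder entropy bounds how quickly it accumulates.

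Several questions remain. Can the constants be made practical, and what is the exact critical loss? Can one key safely serve many responses? What survives when the attacker chooses secret unit boundaries? Some restriction on boundaries is needed, since arithmetic coding of the entire response turns any known model into fair bits.

## References

- Bahri, Wieting (2024). A watermark for black-box language models. arXiv:2410.02099.
- Christ, Golowich, Gunn, Moitra, Wichs (2025). Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.
- Christ, Gunn (2024). Pseudorandom error-correcting codes. arXiv:2402.09370.
- Christ, Gunn, Zamir (2023). Undetectable watermarks for language models. arXiv:2306.09194.
- Dathathri et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
- Giboulot, Furon (2024). WaterMax: breaking the LLM watermark detectability-robustness-quality trade-off. *NeurIPS*.
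- Golowich, Moitra (2024). Edit distance robust watermarks via indexing pseudorandom codes. arXiv:2406.02633.
- Goodside (2023). Social media post, as cited by Kirchenbauer et al.
- Jendal, Kuhn, Massey (1989). An information-theoretic treatment of homophonic substitution. *EUROCRYPT*.
- Kirchenbauer, Geiping, Wen, Katz, Miers, Goldstein (2023). A watermark for large language models. arXiv:2301.10226.
- Knuth, Yao (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity*.
- Kuditipudi, Thickstun, Hashimoto, Liang (2023). Robust distortion-free watermarks for language models. arXiv:2307.15593.
- Li (2026). Tokenization-invariant watermarking: a byte-local method for LLM text. arXiv:2610.14378.
- Mazor, Morgan, Pass (2026). Can we watermark low-entropy LLM outputs? arXiv:2604.12051.
- Norelli, Bronstein (2025). LLMs can hide text in other text of the same length. Preprint.
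- Parry (1979). Finitary isomorphisms with finite expected code lengths. *Bull. London Math. Soc.* 11.
- Piet et al. (2023). Mark my words: analyzing and evaluating language model watermarks. arXiv:2312.00273.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Zhang et al. (2023). Watermarks in the sand: impossibility of strong watermarking for generative models. arXiv:2311.04378.
- Zhao, Ananth, Li, Wang (2023). Provable robust watermarking for AI-generated text. arXiv:2306.17439.

## A. Proof of Theorem 4.2 and Proposition 4.3

The first lemma is the only place where we constrain what a code can do.

**Lemma A.1.** *Fix the walls, a prefix $y$, and numbers $C(y)\le u\le u'$. Extend $y$ according to $Q$, counting visits from $y$ onward. The probability of visiting both the cell of $u$ and the cell of $u'$ is at most $1-\rho_\sigma(u'-u)$.*

*Proof.* Put $d=u'-u$. If $d\le\sigma$, then $\rho_\sigma(d)=0$ and there is nothing to prove. Otherwise the two cells are distinct, and the lower one must be visited first.

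Condition on the first prefix $v$ that visits the lower cell. Cells have length at most $\sigma/2$, so every extension $v'$ whose clock is in the upper cell satisfies
$$e^{-d-\sigma}\le Q(v'\mid v)\le e^{-d+\sigma}.$$
The possible first visits $v'$ are mutually exclusive. By the lower bound, there are at most $\lfloor e^{d+\sigma}\rfloor$ of them. By the upper bound, their total probability is at most $\lfloor e^{d+\sigma}\rfloor e^{\sigma-d}$. ∎

Next we describe the law of the sampler. Let $Y$ be its infinite output. Let $Y^j$ be the string at the start of round $j$, which is the first prefix of $Y$ with clock at least $b_{j-1}$.

**Lemma A.2.** *Condition on the walls.*

*(i) $Y$ has law $Q$. Given $Y$, the rejected drafts are independent, and that of round $j$ is a $Q$-extension of $Y^j$.*

*(ii) Condition also on all drafts and on which were kept. Colors in different frames are independent. Within a frame, $\mathbb E\kappa_c\kappa_{c'}=0$ for $c\ne c'$. A cell visited by both drafts of its frame has $\mathbb E\kappa_c=0$. A cell visited only by the kept draft has $\mathbb E\kappa_c\ge1/\sqrt{2m}$.*

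*Proof.* The colors of frame $j$ are used only in round $j$. Fix the past and the two drafts. Their score difference $R$ is a sum of $n\le m$ independent signs, one for each cell of the frame visited by exactly one draft. By symmetry, each draft wins with probability $1/2$, whatever the drafts are. The kept and rejected drafts are therefore independent $Q$-extensions of $Y^j$. This proves (i) and Proposition 4.3.

The joint law of drafts, colors and winners is a product over rounds, with each frame's colors appearing in one factor. This gives the independence in (ii).

Given that the first draft wins, the colors of the frame have density $1+\operatorname{sgn}R$ relative to the uniform law. The function $\kappa_c\kappa_{c'}\operatorname{sgn}R$ is odd under negating all colors, so $\mathbb E\kappa_c\kappa_{c'}=0$. A shared cell does not occur in $R$, so its color has mean zero. For a cell visited only by the first draft, symmetry among the $n$ signs gives mean $\mathbb E|R|/n$. Khinchin's inequality in the form $\mathbb E|R|\ge\sqrt{n/2}$ (Szarek, 1976) completes the proof. ∎

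*Proof of Theorem 4.2.* We prove the theorem for an arbitrary attack, with $C_t$ in place of $\hat C_t$ and $q_t$ in place of $p_t$. For a lossless attack these replacements change nothing. We may condition on the attacker's randomness.

Write $\ell_t=C_t-C_{t-1}=-\ln q_t(w_t)$, $J_t=J_{\sigma,\Lambda}(q_t)$, and $\Sigma=\sum_{t\le T}J_t$. Note that
$$J_t\le\min\{1,\ell_t/\sigma\}.\tag{2}$$
Indeed, if $\ell_t<\sigma$, then $w_t$ is excluded from the sum defining $J_t$, so $J_t\le1-q_t(w_t)\le\ell_t$.

**Step 1: Room in the frame.** Let $I_t$ indicate that no $b_j$ lies in $(C_{t-1},C_{t-1}+\Lambda]$, and put $X=\sum_tI_tJ_t$. The walls are independent of $Y$, and the $b_j$ have intensity $1/(2\Lambda)$. Hence
$$\mathbb E[X\mid Y]\ge\Sigma/2.$$

Given $Y$, the indicators $I_t$ and $I_{t'}$ are independent unless $|C_{t-1}-C_{t'-1}|\le3\Lambda$. For fixed $t$, the indices $t'$ satisfying this are consecutive, and their $\ell_{t'}$, omitting the last, sum to at most $6\Lambda$. By (2), their $J_{t'}$ sum to at most $6\Lambda/\sigma+1\le m$. Covariances of indicators are at most $1/4$, so
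$$\operatorname{Var}(X\mid Y)\le m\Sigma/4.$$

**Step 2: Cells that a draft may miss.** For $u$ in frame $j$, let $f(u)$ be the probability that a fresh $Q$-extension of $Y^j$ does not visit the cell of $u$. This function is constant on cells. Put
$$g_t=I_t\,\mathbf 1\{\sigma\le\ell_t\le\Lambda\}\,f(C_t).$$

Condition on the walls and on $Y_{\le\tau_{t-1}}$. If $I_t=1$, then $[C_{t-1},C_{t-1}+\Lambda]$ lies in one frame, whose starting string is already known. For codewords $a,b$ with $\ell(a),\ell(b)\in[\sigma,\Lambda]$, Lemma A.1 gives
$$f(C_{t-1}+\ell(a))+f(C_{t-1}+\ell(b))\ge\rho_\sigma\big(|\ell(a)-\ell(b)|\big).$$
Multiplying by $q_t(a)q_t(b)$ and summing shows that $g_t$ has conditional mean at least $I_tJ_t/2$.

The readings $C_t$ with $\ell_t\ge\sigma$ lie in distinct cells. Therefore
$$A:=\sum_{c\in W}f(c)\ \ge\ \sum_tg_t\ \ge\ X/2+M,$$
where $M$ is the sum of the $g_t$ minus their conditional means. Since $0\le g_t\le1$, this martingale has mean zero and variance at most $T/4$.

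**Step 3: Cells that the rejected draft does miss.** Let $N$ count the cells of $W$ not visited by the rejected draft of their frame. Given the walls and $Y$, Lemma A.2(i) shows that $N$ is a sum over frames of independent variables in $[0,m]$. Its mean is $A$, so its variance is at most $mA$.

**Step 4: Colors.** Every cell of $W$ is visited by the kept draft of its frame. Under the conditioning of Lemma A.2(ii), $S$ has mean at least $N/\sqrt{2m}$. Each frame's contribution to $S$ has second moment equal to its number of cells in $W$, so $S$ has variance at most $T$.

Taking expectations through the four steps gives $\mathbb ES\ge\mathbb E\Sigma/(4\sqrt{2m})$.

For the tail bound, work on the event $\Sigma\ge J^\star T$ and apply Chebyshev's inequality at each step. The table bounds the probability that a line fails while the earlier lines hold.

| Claim | Failure probability |
|---|---|
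| $X\ge3\Sigma/8$ | $16m/(J^\star T)$ |
| $M\ge-J^\star T/16$, so $A\ge J^\star T/8$ | $64/(J^{\star2}T)$ |
| $N\ge A/2$, so $N/\sqrt{2m}\ge2sT$ | $32m/(J^\star T)$ |
| $S\ge sT$ | $1/(s^2T)$ |

Since $1/s^2=2048m/J^{\star2}$, the total is at most $2/(s^2T)$. ∎

## B. Proof of Theorem 5.1

**False positives.** Let $n=\lfloor\beta T\rfloor$. Splitting each increment of $k$ into its positive and negative parts shows that the number of sequences is at most
$$\binom{2T+n}{n}\le(3e/\beta)^{\beta T}\le e^{s^2T/16}.$$
By (1), each reaches the threshold with probability at most $e^{-s^2T/8}$. A union bound gives the claim.

For the second claim we may assume $\varepsilon\le1$.

**The drift is slow.** Let $D_t=C_t-\hat C_t$. Its increment is
$$\Delta_t=\ln\frac{\bar q_t(x_t)}{q_t(w_t)}-\ln\frac{\bar q_t(x_t)}{p_t(x_t)}.$$
Condition on $Y_{\le\tau_{t-1}}$. The first logarithm is nonnegative and has mean $H_t$. The second has mean $K_t$. By $\ln v\le v-1$ and Pinsker's inequality, its negative part has mean at most $\mathrm{TV}(\bar q_t,p_t)\le\sqrt{K_t/2}$. So $|\Delta_t|$ has conditional mean at most $H_t+K_t+\sqrt{2K_t}$. By Jensen's inequality,
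$$\mathbb E\sum_t|\Delta_t|\le(\varepsilon+\sqrt{2\varepsilon})T\le3\sqrt\varepsilon\,T.\tag{3}$$
Except with probability $3\sqrt\varepsilon/(\beta\xi)$, we therefore have $\sum_t|\Delta_t|\le\beta\xi T$.

In that case, interpolate $D$ linearly, and let $\xi k_t$ be the multiple of $\xi$ most recently visited by time $t$. Each unit change of $k$ uses variation at least $\xi$, so this sequence is among those searched. Also $|D_t-\xi k_t|<\xi$. Since $C_t$ is nondecreasing, it follows that $|u_t-C_t|<\xi$ for all $t$.

**Remainder entropy is stable.** Replacing $p_t$ by $\bar q_t$ in the weights of $J_{3\sigma,\Lambda-\sigma}(p_t)$ changes it by at most $2\,\mathrm{TV}(\bar q_t,p_t)$.

Now take two codewords that both have $|\Delta_t|\le\sigma$. If their units have surprisals in $[3\sigma,\Lambda-\sigma]$ under $p_t$, the codewords have surprisals in $[\sigma,\Lambda]$ under $q_t$. The surprisal gap $d$ of the codewords and the gap $\hat d$ of the units differ by at most $2\sigma$, so $\rho_\sigma(d)\ge\rho_{3\sigma}(\hat d)$. Hence
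$$J_t\ge J_{3\sigma,\Lambda-\sigma}(p_t)-2\,\mathrm{TV}(\bar q_t,p_t)-2\,\mathbb P\big[|\Delta_t|>\sigma\mid Y_{\le\tau_{t-1}}\big].$$
By Pinsker's inequality and (3), the subtracted terms have expected total at most $8\sqrt\varepsilon\,T/\sigma$. Their total exceeds $J^\star T$ with probability at most $8\sqrt\varepsilon/(\sigma J^\star)\le\sqrt\varepsilon/(\beta\xi)$.

Otherwise, the entropy condition in the theorem gives $\Sigma\ge J^\star T$. By Appendix A, the readings $C_t$ then score at least $sT$, except with probability $2/(s^2T)$.

**Rounding changes few cells.** A cell counted for only one of the sequences $(u_t)$ and $(C_t)$ has a wall within $\xi$ of some $C_t$. Given $Y$, the walls are independent and have total intensity at most $5/\sigma$. The number of such walls therefore has mean and variance at most $10\xi T/\sigma=sT/10$. It exceeds $sT/5$ with probability at most $10/(sT)\le1/(s^2T)$.

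Each wall borders two cells. Outside the failure events, the readings $u_t$ thus score at least $sT-2sT/5>sT/2$. Adding the four failure probabilities proves the theorem. ∎

## C. Proof of Theorem 6.2

**(a)** List the distinct positive prefix probabilities as $1=r_0>r_1>\cdots$. Each $n_i=r_{i-1}/r_i$ is an integer. Since no infinite sequence has positive probability, some prefix of probability $r_{i-1}$ has only children of probability at most $r_i$. Hence $n_i\le|\mathcal V|$.

Let $d_i$ be independent uniform digits in $\mathbb Z_{n_i}$, so that a digit string of length $i$ has probability $r_i$. We assign to each text prefix a digit string of the same probability, so that the cylinders of its children partition its own cylinder. To do so, take the children in decreasing order of probability. When a child of probability $r_k$ is reached, the unused part of the parent's cylinder is a nonempty union of cylinders of length $k$, and we choose one of them.

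This gives a lossless code. The attacker draws a uniform pad $\pi$ and requests $y_i=d_i+\pi_i\bmod n_i$. The decoder reads any token as an integer modulo $n_i$.

For every pad, $Q$ is the same product of uniform laws. So the pad is independent of the pair consisting of the key and the sampler's output. The digits $y_i-\pi_i$ are therefore uniform and independent of the key, and they decode to a text with law $P$.

**(b)** Choose prefixes $x,x'$ with $P(x)=e^{-u}>P(x')=e^{-u'}$ and $e^{u'-u}$ not an integer. Let $T_0$ exceed both lengths. Take $\sigma$ so small that $\rho=\rho_\sigma(u'-u)>0$, and take $\Lambda\ge u'$.

With probability at least $1/2$, both $u$ and $u'$ lie in frame 1. Their cells are distinct, and Lemma A.1 gives $f(u)+f(u')\ge\rho$. Given the walls, each of these cells belongs to $W$ with probability at least $P(x')$. The one exception is the cell of $u$ when $x$ is empty, and then $f(u)=0$. Steps 3 and 4 of Appendix A give
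$$\mathbb ES\ge\frac{\mathbb EA}{\sqrt{2m}}\ge\frac{P(x')\rho}{2\sqrt{2m}}.$$

**(c)** Take $x,x'$ as in (b). Some state allows two different tokens. By irreducibility, there are strings $a,a'$ of positive probability that lead from the initial state back to it, neither a prefix of the other. Put $v=aa'x$ and $v'=a'ax'$. Neither is a prefix of the other, both have probability less than one, and $P(v)/P(v')=e^{u'-u}$.

The detector uses the following units. In the initial state, it reads tokens until the string read is not a proper prefix of $v$ or $v'$. In any other state, it reads one token. These units have bounded length, and an attack that is lossless for tokens is lossless for them.

Both $v$ and $v'$ are possible units in the initial state. For small $\sigma$ and large $\Lambda$, that state therefore has remainder entropy at least $2P(v)P(v')\rho_\sigma(u'-u)>0$.

By Proposition 4.3, the published text has law $P$ under every lossless attack. The states at unit boundaries form a finite Markov chain in which the initial state is reachable from every state. With probability tending to one, it occupies at least a fixed positive fraction of the boundaries. Theorem 4.2 and (1) finish the proof. ∎

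## D. Proof of Theorem 6.3

**(a)** Spell each token with two digits. The first says whether its probability is $1/4$ or $1/6$, and is a fair bit. The second identifies the token, and is uniform on two or three values. Let $n_i$ be the number of values of digit $i$. The attacker draws independent uniform $\pi_i\in\mathbb Z_6$ and requests $y_i=d_i+\pi_i\bmod n_i$.

At step $i$ the sampler is shown the uniform law on $\mathbb Z_{n_i}$, where $n_i$ depends only on earlier outputs and earlier pad entries. So $\pi_i$ is independent of the key, the past and $y_i$ jointly. The decoded digit $y_i-\pi_i\bmod n_i$ is then uniform given the key and the past. Hence the text has law $P$ conditionally on the key.

**(b)** Identify $\mathcal V$ with a cyclic group. For a sequence $\pi$, let $P_\pi$ be the law of $y+\pi$ when $y\sim P_0$. Taking $Q=P_0$ with decoder $x=y+\pi$ is a lossless attack on $P_\pi$. The sampler's behavior does not depend on $\pi$. For uniform $\pi$, the text $x$ is uniform and independent of the key, so it is flagged with probability at most $\alpha$. Some fixed $\pi$ does at least as well for the attacker.

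**(c)** Knuth and Yao (1976) prove that any finite distribution $p$ can be sampled exactly by reading fair bits up to a stopping time of mean at most $H(p)/\ln2+2$, where $H$ is entropy in nats. Let $Q$ be the law of independent fair bits. The decoder adds a uniform pad and applies this procedure to each $p_t$ in turn.

Then $K_t=0$. Also, $x_t$ is determined by $w_t$ and the past, so
$$H_t=H(q_t)-H(p_t)=\mathbb E_{w\sim q_t}|w|\,\ln2-H(p_t)\le2\ln2.$$
As in Appendix C(a), $Q$ does not depend on the pad. The decoded bits are therefore uniform and independent of the key, and the text has law $P$. ∎
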